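\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{proposition}{\bf Proposition}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{definition}{\bf Definition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\osc}{osc}

\title[Vanishing Discount in Risk Sensitive Games]
{Failure of the Vanishing Discount Limit in Nonzero-Sum Risk Sensitive Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
\noindent We study two-player risk sensitive games for continuous time Markov chains as the discount rate tends to zero. We construct a nonempty open set of games with six states, finite action sets, positive transition rates and arbitrarily small costs, with the following properties. For every small discount rate, Markov Nash equilibria exist and all give player 1 the same cost. After normalization this cost has no limit, and its limit points exceed the mean, over the risk parameter, of his largest stationary ergodic equilibrium cost. For one of these games the conclusion extends to all Nash equilibria in strategies that depend on the history of the chain. Nonconvergence also occurs in a game with additive structure, compact action sets and a unique equilibrium. The proofs rest on a universality theorem: the coupled HJB equations of finite games reproduce, up to a prescribed uniform error, any slowly varying inward pointing vector field on a ball that starts from the field $x\mapsto -x$.
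\end{abstract}

\maketitle

\section{Introduction}

We consider nonzero-sum stochastic games for continuous time Markov chains with risk sensitive costs. We ask what happens to the Nash equilibria of the discounted game when the discount rate $\alpha$ tends to zero.

For risk neutral players the answer is classical. With finitely many states and actions, the stationary equilibria form a semialgebraic family, so one can always select equilibria whose normalized costs converge (Bewley and Kohlberg \cite{BK}, Renault and Ziliotto \cite{RZ1}). In the irreducible case the limits are equilibria of the ergodic game (Federgruen \cite{F}). The known examples without a convergent selection use infinite action sets (Vigeral \cite{V}) or hidden states (Ziliotto \cite{Z}, Renault and Ziliotto \cite{RZ2}).

For risk sensitive players, Ghosh, Kumar and Pal \cite{GKP} obtain discounted equilibria in Markov strategies under an additive structure. They obtain ergodic equilibria by a vanishing discount argument under a small cost condition. Basu and Ghosh \cite{BG} treat discrete time, and Ghosh, Golui, Pal and Pradhan \cite{GGPP} treat the ergodic game by principal eigenvalues. The limit in \cite{GKP} is taken along auxiliary stationary strategies which, as is pointed out there, are not discounted equilibria. This leaves open whether the discounted equilibria themselves converge.

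There is a natural candidate for the limit. At time $t$ the effective risk parameter is $\theta e^{-\alpha t}$. Hence, already for an uncontrolled chain, the normalized discounted cost tends to the mean $\int_0^1\rho(s\theta)\,ds$ of the ergodic costs; see Cavazos-Cadena and Fern\'andez-Gaucherand \cite{CF}. In a game one expects the same formula, with $\rho(s\theta)$ the cost of a stationary ergodic equilibrium. In finite games with positive rates, suitable approximate equilibria do behave in this way (Proposition \ref{approx}).

We show that exact equilibria need not. Our main result, Theorem \ref{main}, gives an open set of two-player games with six states, finite action sets and positive rates. In each of them, for small $\alpha$, all Markov equilibria give player 1 the same cost $\mathcal J_\alpha$, and
\[
\int_0^1\rho^{\max}(s)\,ds\ <\ \liminf_{\alpha\to0}\alpha\mathcal J_\alpha\ <\ \limsup_{\alpha\to0}\alpha\mathcal J_\alpha .
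\]
Here $\rho^{\max}(s)$ is his largest stationary ergodic equilibrium cost when both risk parameters are multiplied by $s$. The costs can be arbitrarily small and the rates arbitrarily close to a constant, so no small cost condition restores convergence. For one of these games, $\mathcal J_\alpha$ is the only equilibrium cost even when strategies may depend on the whole history of the chain. That game has no convergent selection of equilibrium costs. We know of no earlier example of this kind with finitely many observed states and finitely many actions. Theorem \ref{mainadd} shows that nonconvergence also occurs under the additive structure of \cite{GKP}, with compact action sets.

The reason is that the coupled Hamilton-Jacobi-Bellman (HJB) equations form a dynamical system with a slowly moving parameter, and stationary ergodic equilibria are only its rest points. Theorem \ref{univ} shows that this system can imitate a very general slowly varying vector field. The construction adapts the matching pennies gadgets of Daskalakis, Goldberg and Papadimitriou \cite{DGP} and Chen, Deng and Teng \cite{CDT}. We feed the gadgets with the value function and use a risk premium as a clock. The dependence of a slow passage on a fast phase, which produces the oscillation, is familiar in dynamics; see Neishtadt \cite{N}.

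The plan is as follows. Section 2 describes the model. In Section 3 we construct the games and determine their equilibria. In Section 4 we let the discount rate vanish. Section 5 contains concluding remarks.

\section{Problem Description and Preliminaries}

Let $S$ be a finite state space. Player $k=1,2$ has a compact metric action space $U_k$, and $V_k$ is the set of probability measures on $U_k$. The conservative transition rates $\pi_{ij}$ and the running costs $r_k(i,\cdot)$ are continuous on $U_1\times U_2$. They are extended to $v\in V_1\times V_2$ by integration. We always assume:

\smallskip
\noindent{\bf (A)} For $i\ne j$, the rate $\pi_{ij}$ is identically zero or everywhere positive. The graph of positive rates is strongly connected.
\smallskip

We call a game \emph{finite positive} if $U_1,U_2$ are finite and $\pi_{ij}>0$ for all $i\ne j$. For given $S,U_1,U_2$, these games form an open subset of a Euclidean space, with the off-diagonal rates and the costs as coordinates.

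For $\psi\in\R^S$ we write $\Pi_v\psi(i)=\sum_j\pi_{ij}(v)\psi(j)$ and $\osc\psi=\max\psi-\min\psi$. The arithmetic mean of $\psi$ is $\bar\psi$, and $\langle\phi,\psi\rangle$ is the mean of $\phi\psi$. We use the maximum norm on $\R^S$ and the Euclidean norm on $\R^d$.

The players observe the chain $Y(t)$, but not each other's actions. A \emph{history} $h=(i_0,t_1,i_1,\dots,t_l,i_l)$ lists the initial state and the jumps so far, made along edges of the graph. Put $i(h)=i_l$ and $t(h)=t_l$, with $t_0=0$. A \emph{strategy} is a Borel map $\sigma_k(t,h)\in V_k$, defined for $t\ge t(h)$. It is \emph{Markov} if it depends only on $(t,i(h))$, and \emph{stationary} if it depends only on $i(h)$. Null sets of histories refer to Lebesgue measure on the jump times, for each sequence of states. By (A), these are the null sets of the play under every strategy pair.

\subsection{Discounted cost criterion}
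For risk parameters $\theta_k>0$ and a pair $\sigma=(\sigma_1,\sigma_2)$, set
\[
\mathcal J^\sigma_{\alpha,k}(i)=\frac1{\theta_k}\ln E_i^\sigma\Big[e^{\theta_k\int_0^\infty e^{-\alpha t}r_k\,dt}\Big].
\]

\begin{definition}
A pair $\sigma$ is a Nash equilibrium if no player $k$ can lower $\mathcal J^\sigma_{\alpha,k}(i)$, for any $i\in S$, by changing only his own strategy.
\end{definition}

Replacing $r_k$ by $\theta_kr_k$, we take $\theta_1=\theta_2=1$ until Section 4. We allow negative costs, since adding a constant to $r_k$ only adds that constant to $\alpha\mathcal J_{\alpha,k}$. For $s\in(0,1]$ put
\[
H_k(s,i,v,\psi)=\Pi_v\psi(i)+s\,r_k(i,v)\psi(i).
\]
The \emph{local game} $\Gamma(s,i,\psi_1,\psi_2)$ is the one-shot game in which player $k$ pays $H_k(s,i,v,\psi_k)$.

Given $\sigma$, let $\Psi_k(t,h)$ be the expectation of $\exp\int_t^\infty e^{-\alpha u}r_k\,du$ in the play that starts at time $t$ with history $h$. Let $\psi_k^{t,h}$ be the vector with entry $\Psi_k(t,h)$ at $i(h)$, and entry $\Psi_k(t,(h,t,j))$ at each state $j$ reachable in one jump. We have $|\ln\Psi_k|\le\|r_k\|_\infty e^{-\alpha t}/\alpha$. Conditioning on the first jump shows that $\Psi_k(\cdot,h)$ is Lipschitz and
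\begin{equation}\label{back}
-\frac{d}{dt}\Psi_k(t,h)=H_k\big(e^{-\alpha t},i(h),\sigma(t,h),\psi_k^{t,h}\big)\quad\text{for a.e. }t.
\end{equation}
The next lemma is the usual one-shot deviation principle.

\begin{lemma}\label{oneshot}
{\rm(i)} A pair $\sigma$ is a Nash equilibrium if and only if $\sigma(t,h)$ is an equilibrium of $\Gamma(e^{-\alpha t},i(h),\psi_1^{t,h},\psi_2^{t,h})$ for a.e. $(t,h)$. In that case, for a.e. $h$ and all $t\ge t(h)$, no deviation of player $k$ lowers $\Psi_k(t,h)$.

{\rm(ii)} Suppose a deviation of player $k$ gives the same value of $H_k(e^{-\alpha t},i(h),\cdot,\psi_k^{t,h})$ as $\sigma$, almost everywhere after time $T$. Then it leaves $\Psi_k(t,h)$ unchanged for $t\ge T$ and a.e. $h$.
\end{lemma}

\begin{proof}
Let $\sigma'$ result from a deviation of player $k$, with continuation cost $\Psi_k'$. Since $\Psi_k\to1$ uniformly as $t\to\infty$, Dynkin's formula and (\ref{back}) give
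\[
\Psi'_k(t,h)-\Psi_k(t,h)=E^{\sigma'}_{t,h}\int_t^\infty e^{\int_t^u e^{-\alpha w}r_k\,dw}\,\big[H_k(\sigma')-H_k(\sigma)\big]\,du .
\]
Both terms $H_k$ are evaluated at the vector that belongs to $\sigma$ at the current time and history. This proves (ii), and it shows that the local condition implies optimality. If the local condition fails for player $k$ on a set that is not null, let him use a measurable local best reply. The right side is then negative at $t=0$ for some initial state.
\end{proof}

If $\sigma$ is Markov, the last deviation can be taken Markov, so our Markov equilibria are those of \cite{GKP}. For a Markov pair we put $s=e^{-\alpha t}$ and write $\sigma=v(s,i)$ and $\Psi_k=\psi_k(s,i)$. We call $\psi_k$ the \emph{cost functions} of the pair. With
\[
\partial:=\alpha s\,\frac d{ds},
\]
they satisfy
\begin{equation}\label{hjb}
\partial\psi_k(s,i)=H_k\big(s,i,v(s,i),\psi_k(s)\big),\qquad\psi_k(0,i)=1 .
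\end{equation}
For fixed $\alpha$ they are Lipschitz on $[0,1]$, uniformly over Markov pairs. They are also continuous under pointwise convergence of $v$. Equations (\ref{hjb}) and the local equilibrium condition are the \emph{coupled HJB equations}. Note that $\partial$ is differentiation in the variable $\alpha^{-1}\ln s$, which ranges over $(-\infty,0]$.

\subsection{Ergodic cost criterion}
In the \emph{ergodic game at level} $s\in(0,1]$, both risk parameters are multiplied by $s$. Thus player $k$ pays
\[
\limsup_{T\to\infty}\frac1{sT}\ln E_i^\sigma\Big[e^{s\int_0^Tr_k\,dt}\Big].
\]
For a stationary pair $v$ this cost is a constant $\rho_k$. There is a positive Perron vector $\psi_k$ with
\begin{equation}\label{erg}
s\rho_k\,\psi_k(i)=H_k(s,i,v(i),\psi_k),\qquad i\in S .
\end{equation}
The pair is a Nash equilibrium if and only if each $v(i)$ is an equilibrium of $\Gamma(s,i,\psi_1,\psi_2)$. Indeed, a strict local improvement lowers the Perron root, and the converse follows from Dynkin's formula. These conditions are the \emph{ergodic coupled HJB equations}. In a finite positive game they have a solution by Kakutani's theorem; compare \cite{GGPP}. We write $\rho^{\max}(s)$ for the largest value of $\rho_1$ at a stationary equilibrium at level $s$.

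\begin{lemma}\label{osc}
Let $w:(0,1]\to(0,\infty)^S$ be locally Lipschitz, with $w(0+)=1$ and
\[
\partial w(i)=\sum_{j\ne i}a_{ij}(s)\big(w(j)-w(i)\big)+b_i(s)w(i),
\]
where $a_{ij}\ge a>0$ and $\osc b(s)\le Ks$. Then $\osc\ln w(s)\le Ks/a$. The same bound holds for a positive vector that satisfies the equation at one value of $s$, with $\partial w$ replaced by a multiple of $w$.
\end{lemma}

\begin{proof}
Put $\omega=\osc\ln w$. At a maximizing state, $\partial\ln w(i)\le b_i$. At a minimizing state, $\partial\ln w(i)\ge a\omega+b_i$. So $\partial\omega\le Ks-a\omega$ almost everywhere, and $\omega(0+)=0$. This gives the bound. In the second case the same computation gives $0\le Ks-a\omega$.
\end{proof}

The following result explains why the mean of the ergodic costs is the right benchmark.

\begin{proposition}\label{approx}
In a finite positive game there are stationary ergodic equilibria $v(s)$ at the levels $s\in(0,1]$, with costs $\rho_k(s)$, and a constant $K$ with the following property. For every $\alpha$, the Markov pair $\sigma=v(e^{-\alpha t})$ satisfies
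\[
\Big|\alpha\mathcal J^\sigma_{\alpha,k}(i)-\int_0^1\rho_k(s)\,ds\Big|\le K\alpha ,
\]
and no deviation lowers $\alpha\mathcal J^\sigma_{\alpha,k}(i)$ by more than $2K\alpha$.
\end{proposition}

\begin{proof}
The solutions of the ergodic coupled HJB equations with $\bar\psi_k=1$ form a semialgebraic family over $(0,1]$. Take a semialgebraic selection \cite{BCR}. Each $\ln\psi_k(\cdot,i)$ is piecewise $C^1$ and piecewise monotone, and it is bounded by Lemma \ref{osc}. Let $w(t)$ be the sum over $i$ of its variations on $[e^{-\alpha t},1]$. Then $w$ is bounded uniformly in $\alpha$. Consider
\[
\exp\Big(\int_0^te^{-\alpha u}\big(r_k-\rho_k(e^{-\alpha u})\big)du\pm w(t)\Big)\,\psi_k(e^{-\alpha t},Y(t)).
\]
With the plus sign, this is a submartingale whatever player $k$ does. With the minus sign, it is a supermartingale under $\sigma$. Let $t\to\infty$.
\end{proof}

\section{Analysis of Discounted Cost Criterion}

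Fix $d\ge1$, a cost size $c\in(0,1]$, and a closed ball $\B\subset\R^d$ centred at $0$. Let $f:[0,1]\times\B\to\R^d$ and $g:[0,1]\times\B\to\R$ be continuous. In this section we assume:

\smallskip
\noindent{\bf (B)} $f(0,x)=-x$ and $g(0,x)=0$ on $\B$. Moreover $x\cdot f(s,x)<0$ for all $s$ and all $x$ on the boundary of $\B$.
\smallskip

Fix an accuracy $\delta>0$. Decreasing it if necessary, assume that $x\cdot f(s,x)\le-2\delta|x|$ on the boundary. We shall build games whose coupled HJB equations imitate $\partial X=f(s,X)$, and whose equilibrium cost records $\int_0^1g(s,X)\,ds$.

\subsection{Construction of the games}
Let $S=\{0,\dots,d\}\times\{+,-\}$. The reference generator is $\Pi^0\psi=\bar\psi-\psi$. The reference cost is $\nu(0,\pm)=\pm c$, with $\nu=0$ elsewhere. Define linear forms that vanish on constants:
\begin{gather*}
R\psi=\psi(0,+)-\psi(0,-),\qquad L\psi=\big(\psi(j,+)-\psi(j,-)\big)_{j=1}^d,\\
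Q\psi=\psi(0,+)+\psi(0,-)-\psi(1,+)-\psi(1,-).
\end{gather*}
The symmetric matrix $\Pi^0+s\,{\rm diag}(\nu)$ has Perron root $\beta(s)-1\in[0,1]$. Its Perron vector of mean one is $\phi_s=1/(\beta-s\nu)$. Both are smooth in $s\in[0,1]$, and $\phi_0=1$. Direct calculation gives
\[
L\phi_s=0,\qquad R\phi_s=\frac{2cs}{\beta^2-c^2s^2}\ge\frac{cs}2,\qquad \tau_s:=\frac{Q\phi_s}{R\phi_s}=\frac{cs}\beta<1 .
\]
The equation $\bar\phi_s=1$ reads $\beta=1+\tau_s^2/\big((d+1)(1-\tau_s^2)\big)$. So $\tau_s$ determines $s$, and it increases strictly from $0$. This ratio is our clock. Put
\[
\rho^0(s)=\frac{\beta(s)-1}s,\qquad\kappa(s)=\frac{Q\phi_s}{s\langle\phi_s,\phi_s\rangle}>0 .
\]
Both functions are bounded and continuous on $(0,1]$.

Extend $f$ outside $\B$ by homogeneity of degree one, and then interpolate it to $-\beta x$ by a cut-off in $x$. Then $f+\beta x$ has compact support and vanishes at $s=0$. Also $x\cdot f\le-2\delta|x|$ outside $\B$. Extend $g$ so that it too has compact support and vanishes at $s=0$.

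We write points of $\R^{1+d}$ as $z=(\tau,x)$.

\begin{lemma}\label{net}
There are a partition $\{1,\dots,n\}=I_1\cup I_2$, a number $\tau_*>0$, affine functions $P_m(y,z)$ on $\R^n\times\R^{1+d}$, and a linear map $F:\R^n\to\R^S$ depending only on $(y_m)_{m\in I_2}$, with the following properties.
\begin{enumerate}
\item[(i)] For $m\in I_1$, $P_m$ does not depend on $y$, and $P_m\le0$ at $z=0$.
\item[(ii)] For $m\in I_2$, $P_m$ depends on $y$ only through $(y_l)_{l\in I_1}$, and $P_m(y,z)\le\tau-\tau_*$ for $y\ge0$.
\item[(iii)] Let $y(z)$ be the unique solution of $y=P(y,z)^+$, and put $\hat F(z)=F(y(z))$. For all $s\in(0,1]$ and $x\in\R^d$,
\begin{align*}
\big|-\beta x+\tau_sL\hat F(\tau_s,x)-f(s,x)\big|&\le\delta/2,\\
\big|\kappa\,\langle\phi_s,\hat F(\tau_s,x)\rangle-g(s,x)\big|&\le\delta/2 .
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
Changing $f+\beta x$ and $g$ by at most $\delta/4$, we may assume that they vanish for small $s$. Define $F^*(\tau_s,x)\in\R^S$ by
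\[
F^*(0,\pm)=\frac g\kappa,\qquad F^*(j,\pm)=\frac g\kappa\pm\frac{f_j+\beta x_j}{2\tau_s}\quad(1\le j\le d).
\]
With $F^*$ in place of $\hat F$, both left sides in (iii) vanish. Extend $F^*$ to a continuous function with compact support in $\{\tau>0\}$. It suffices to approximate $F^*$ uniformly.

For $q=(q_0,\dots,q_d)$ with $q_0>0$ and a small width $w$, let
\[
b_q(z)=\Big(w-|\tau-q_0|-\sum_{j=1}^d|x_j-q_j\tau/q_0|\Big)^+ .
\]
Let $z$ range over a compact subset of $\{\tau>0\}$. Then $b_q(z)=0$ unless $|q-z|=O(w)$. Also $\int b_q(z)\,dq=C_dw^{d+2}(1+O(w))$ with $C_d>0$. Hence $C_d^{-1}w^{-d-2}\int F^*(q)b_q(z)\,dq$ converges to $F^*(z)$ as $w\to0$, uniformly on $\R^{1+d}$. Passing to Riemann sums, we approximate $F^*$ by a finite linear combination of functions $b_q$ with $q_0>w$.

For each $q$ that occurs, put $2d+1$ indices into $I_1$, with the functions $\tau-q_0$ and $\pm(x_j-q_j\tau/q_0)$. Call the corresponding variables $y_{q0}$ and $y_{qj\pm}$. Put one index into $I_2$, with the function
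\[
w+\tau-q_0-2y_{q0}-\sum_j(y_{qj+}+y_{qj-}).
\]
The corresponding coordinate of $y(z)$ is $b_q(z)$. Let $F$ be the linear combination above, and let $\tau_*=\min_q(q_0-w)$.
\end{proof}

Set
\[
K_0=1+2\sqrt d\,\max\{|F(y)|:y\in[0,2]^n\}.
\]
Then choose $B>\sum_m(1+\sup P_m^+)$, the suprema being over $y\ge0$, $|\tau|\le1$ and $|x|\le K_0$. Take
\[
U_1=\{0,e_1,\dots,e_n\},\qquad U_2=\{0,Be_1,\dots,Be_n\},
\]
where $e_m$ are the unit vectors of $\R^n$. We identify a mixed action with its mean, denoted by $a$ for player 1 and by $y$ for player 2.

For $\e>0$ and $R\psi\ne0$, put
\[
z(\psi)=(\tau(\psi),X(\psi))=\Big(\frac{Q\psi}{R\psi},\ \frac{L\psi}{\e R\psi}\Big).
\]
The game $G_\e$ has the generator
\begin{equation}\label{gen}
\Pi_{a,y}\psi=\Pi^0\psi+\e\,(Q\psi)F(y)+\e^2(R\psi)\sum_ma_m\big(y_m-P_m(y,z(\psi))\big),
\end{equation}
where the last term is the same at every state. Its costs are
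\[
r_1(i)=\nu(i),\qquad r_2(a,y)=\frac cB\sum_m\Big(\frac1{2n}-a_m\Big)y_m .
\]
Because $P_m$ is affine, the denominator $R\psi$ cancels in (\ref{gen}). The right side is therefore linear in $\psi$. It vanishes on constants and is affine in each of $a$ and $y$. Its off-diagonal coefficients are $1/|S|+O(\e)$. So $G_\e$ is a finite positive game for small $\e$, and $|r_k|\le c$.

Let $\mathcal G_\e$ be the open set of games whose off-diagonal rates and costs differ from those of $G_\e$ by less than $\e^3$. From now on the game belongs to $\mathcal G_\e$, we have $0<\alpha\le\e^2$, and $\e$ is sufficiently small. Unless stated otherwise, constants depend only on the data fixed before $\e$.

\subsection{Coupled HJB equations}
We treat two cases together. In the \emph{Markov case}, $\psi_k$ are the cost functions of a Markov pair. In the \emph{stationary case}, they are the Perron vectors of a stationary pair at level $s$. In that case we read $\partial\psi_k$ as $s\rho_k\psi_k$ and $\partial\phi_s$ as $0$, so that $\partial X(\psi_1)=0$.

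\begin{lemma}\label{apriori}
There is a constant $K_1$ such that, in both cases and for every pair of strategies,
\begin{equation}\label{adm}
|\psi_1-\bar\psi_1\phi_s|\le K_1\e s\,\bar\psi_1,\qquad\osc\ln\psi_2\le K_1s .
\end{equation}
\end{lemma}

\begin{proof}
Lemma \ref{osc} applies directly to $\psi_2$. It applies to $\psi_1/\phi_s$ with $a_{ij}=\pi_{ij}\phi_s(j)/\phi_s(i)$ and
\[
b=\frac{\Pi\phi_s+sr_1\phi_s-\partial\phi_s}{\phi_s}=\beta-1+O(\e s).
\]
Here we used that $\phi_s=1+O(s)$ and $\partial\phi_s=O(\alpha s)$, and that $\Pi-\Pi^0$ is $O(\e)$ and vanishes on constants.
\end{proof}

Call positive vectors \emph{admissible at $s$} if they satisfy (\ref{adm}) with $2K_1$ in place of $K_1$. This is a convex condition. It implies
\begin{equation}\label{cons}
R\psi_1\ge cs\bar\psi_1/4,\qquad\tau(\psi_1)=\tau_s+O(\e)\in(-1,1),\qquad X(\psi_1)=O(1).
\end{equation}

Fix admissible vectors and a state $i$, and write $z=z(\psi_1)$. The costs in the local game satisfy
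\begin{align}
H_1(e_m,y)-H_1(0,y)&=\e^2R\psi_1\,\big(y_m-P_m(y,z)-p_m(y)\big),\label{h1}\\
H_2(a,Be_m)-H_2(a,0)&=cs\,\psi_2(i)\Big(\frac1{2n}-a_m+\tilde p_m(a)\Big).\label{h2}
\end{align}
The functions $p_m$ and $\tilde p_m$ are affine, with coefficients $O(\e)$. Indeed, $p_m$ comes from the perturbation of $G_\e$, which changes $H_1$ by $O(\e^3s\bar\psi_1)$. The term $\tilde p_m$ comes from that perturbation and from the dependence of the rates on the actions.

By (i) and (ii) of Lemma \ref{net}, the map $y\mapsto(P(y,z)+p(y))^+$ is a $\frac12$-contraction of $\R^n$ in a maximum norm that gives a large fixed weight to $I_1$. Let $y^*=y^*(s,i,\psi_1)$ be its fixed point. It does not depend on $\psi_2$, and
\begin{equation}\label{close}
y^*=y(z)+O(\e).
\end{equation}

\begin{lemma}\label{local}
Let $\psi_1,\psi_2$ be admissible at $s$.
\begin{enumerate}
\item[(i)] Every equilibrium of $\Gamma(s,i,\psi_1,\psi_2)$ has $y_m\le2$ for $m\in I_2$.
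\item[(ii)] Suppose $|X(\psi_1)|\le K_0$. Then every equilibrium has $y=y^*$, and in it the action $0$ is a best reply for each player. One equilibrium is $(a^*,y^*)$, where $a^*$ is the unique solution of
\[
a_m=1_{\{y^*_m>0\}}\Big(\frac1{2n}+\tilde p_m(a)\Big),\qquad 1\le m\le n .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
On the sets of mixed actions we have $|p_m|\le1$ and $|\tilde p_m|<\frac1{4n}$. Let $(a,y)$ be an equilibrium. If $y_m>0$, then (\ref{h2}) gives $a_m>0$, and then (\ref{h1}) gives
\begin{equation}\label{upper}
y_m\le P_m(y,z)+p_m(y).
\end{equation}
With Lemma \ref{net}(ii), this proves (i).

Suppose $|X(\psi_1)|\le K_0$. Then (\ref{upper}) gives $\sum y_m<B$, so player 2 uses the action $0$ with positive probability. By (\ref{h2}), $a_m\le\frac3{4n}$ for every $m$. Hence player 1 also uses the action $0$. By (\ref{h1}), $y_m\ge P_m+p_m$ for every $m$. Together with (\ref{upper}), this says that $y=y^*$.

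Conversely, $y^*$ is a mixed action by (\ref{close}). The vector $a^*$ exists by contraction, and $0\le a_m^*\le\frac3{4n}$. At $(a^*,y^*)$ the differences (\ref{h1}) and (\ref{h2}) are nonnegative, and they vanish for the actions used.
\end{proof}

\begin{lemma}\label{dyn}
In either case, let $y^i$ be the action of player 2 at state $i$, and let $X=X(\psi_1)$.
\begin{enumerate}
\item[(i)] If $y^i_m\le2$ for all $i$ and all $m\in I_2$, then $|X|\le K_0-\frac12$.
\item[(ii)] If in addition $y^i=y(z(\psi_1))+O(\e)$ for all $i$, then $X\in\B$. In the Markov case, for a.e. $s$ and all $i$,
\begin{gather}
|\partial X-f(s,X)|\le\delta,\label{ode}\\
\Big|\alpha\mathcal J_{\alpha,1}(i)-\int_0^1\rho^0(s)\,ds-\e\int_0^1g(s,X(s))\,ds\Big|\le\e\delta.\label{cost}
\end{gather}
In the stationary case,
\begin{equation}\label{rest}
|f(s,X)|\le\delta,\qquad|\rho_1-\rho^0(s)-\e g(s,X)|\le\e\delta .
\end{equation}
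\end{enumerate}
In the Markov case the hypotheses are needed only for a.e. $s$.
\end{lemma}

\begin{proof}
Write $\psi=\psi_1$ and $\Phi(i)=F(y^i)(i)$. By (\ref{gen}), (\ref{adm}) and (\ref{cons}),
\begin{equation}\label{main-eq}
\partial\psi=\Pi^0\psi+s\nu\psi+\e(Q\psi)\Phi+O(\e^2s\bar\psi).
\end{equation}
We apply $L$ and $R$ to this equation. Since $L(\nu\psi)=0$ and $sR(\nu\phi_s)=\beta R\phi_s$, we get
\[
\partial L\psi=-L\psi+\e(Q\psi)L\Phi+O(\e^2s\bar\psi),\qquad\partial R\psi=(\beta-1+O(\e))R\psi .
\]
Therefore
\begin{equation}\label{Xeq}
\partial X=-\beta X+\tau_sL\Phi+O(\e).
\end{equation}
Under the hypothesis of (i) we have $|L\Phi|\le K_0-1$. Hence $\partial|X|\le-|X|+K_0-\frac12$. This gives (i) at once in the stationary case. In the Markov case, a value of $|X|$ above $K_0-\frac12$ would force $|X|\to\infty$ as $s\to0$, contrary to (\ref{cons}).

Under the hypothesis of (ii) we have $\Phi=\hat F(\tau_s,X)+O(\e)$. Now (\ref{Xeq}) and Lemma \ref{net}(iii) give (\ref{ode}) and the first part of (\ref{rest}). Outside $\B$ these estimates give $\partial|X|\le-\delta$. As before, it follows that $X\in\B$.

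Finally we take the scalar product of (\ref{main-eq}) with $\phi_s$. By the symmetry of $\Pi^0$,
\[
\partial\ln\langle\phi_s,\psi\rangle=s\big[\rho^0(s)+\e\kappa(s)\langle\phi_s,\Phi\rangle+O(\e^2)\big].
\]
In the stationary case the left side is $s\rho_1$. In the Markov case its integral against $ds/s$ over $(0,1]$ is $\alpha\ln\psi(1,i)+O(\alpha)$. Lemma \ref{net}(iii) completes the proof.
\end{proof}

\subsection{Existence and uniqueness}
We can now prove the universality theorem.

\begin{theorem}\label{univ}
Assume {\rm(B)}. For all sufficiently small $\e$, every game in $\mathcal G_\e$ has the following properties.
\begin{enumerate}
\item[(i)] For $0<\alpha\le\e^2$ there is a Markov Nash equilibrium. All Markov Nash equilibria have the same cost function $\psi_1$. The function $X_\alpha(s)=X(\psi_1(s))$ is jointly continuous in $(\alpha,s)$, takes values in $\B$, and satisfies {\rm(\ref{ode})} and {\rm(\ref{cost})}.
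\item[(ii)] For every stationary ergodic equilibrium at a level $s\in(0,1]$, the point $X(\psi_1)$ lies in $\B$ and satisfies {\rm(\ref{rest})}.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Estimates.} Take an equilibrium of either kind. Lemmas \ref{apriori}, \ref{local}(i) and \ref{dyn}(i) give $|X|\le K_0-\frac12$. By Lemma \ref{local}(ii), player 2 uses $y^*$. By (\ref{close}), Lemma \ref{dyn}(ii) applies. This proves (ii) and the estimates in (i).

\emph{Existence.} Consider the functions on $[0,1]$ that are admissible for player 1 at each $s$, and that obey the upper, lower and Lipschitz bounds valid for all his Markov cost functions. They form a compact convex set in the uniform norm. Given such a $\psi$, project $y^*(s,i,\psi(s))$ onto the convex set of mixed actions with $y_m\le2$ for $m\in I_2$. Call the result $y(s,i)$, and map $\psi$ to player 1's cost function under $(0,y)$. This is a continuous self-map, so it has a fixed point $\psi_1$ by Schauder's theorem. Lemma \ref{dyn}(i) gives $|X|\le K_0$. By Lemma \ref{local} the projection is then inactive, that is, $y=y^*$.

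Keep this $y$. The vector $a^*$ of Lemma \ref{local} is measurable in $s$ and continuous in the admissible vector $\psi_2$. A second application of Schauder's theorem gives a function $\psi_2$ which is player 2's cost function under the resulting pair $(a^*,y)$. Since $H_1(a^*,y)=H_1(0,y)$, player 1's cost function is still $\psi_1$. By Lemmas \ref{local}(ii) and \ref{oneshot}, this pair is a Nash equilibrium.

\emph{Uniqueness.} Write $\psi_1=\bar\psi_1(1+s\xi)$, so that $\bar\xi=0$ and $\xi=O(1)$. For admissible $1+s\xi$ define
\[
N(s,\xi)(i)=\xi(i)+s^{-1}H_1\big(s,i,(0,y^*),1+s\xi\big),\qquad y^*=y^*(s,i,1+s\xi).
\]
The action $0$ is a best reply, and $y^*$ is unchanged when $\psi_1$ is multiplied by a positive number. So in every Markov equilibrium
\begin{equation}\label{xi}
\partial\xi=-(1+\alpha)\xi+\big(N-\bar N-s\bar N\xi\big),\qquad\partial\ln\bar\psi_1=s\bar N .
\end{equation}
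Since $z=(Q\xi,L\xi/\e)/R\xi$ and $R\xi\ge c/4$, the fixed point $y^*$ is $O(1/\e)$-Lipschitz in $\xi$. Thus $N$ is bounded, continuous, and Lipschitz in $\xi$.

If $\tau_s\le\tau_*/2$, then $y^*_m=0$ for $m\in I_2$, and hence $F(y^*)=0$. In this range $N$ equals $\nu(1+s\xi)$ plus the contribution of the perturbation of $G_\e$, whose Lipschitz constant is $O(\e^2)$. So there is $s_*>0$ such that the last bracket in the first equation of (\ref{xi}) is $\frac12$-Lipschitz in the Euclidean norm for $s\le s_*$.

The Euclidean distance $\Delta$ between two admissible solutions therefore satisfies $\partial\Delta\le-\Delta/2$ on $(0,s_*]$. As $\Delta$ is bounded when $s\to0$, it vanishes there. Gronwall's inequality extends this to $(0,1]$. The second equation in (\ref{xi}) then determines $\bar\psi_1$. Continuity in $\alpha$ follows from the Arzel\`a-Ascoli theorem and this uniqueness.
\end{proof}

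Next we allow strategies that depend on the history. In the distant future the players are almost risk neutral, and the risk neutral version of $G_\e$ leaves no room for rewards or threats.

\begin{theorem}\label{hist}
Assume {\rm(B)}, and let $\e$ be small and $0<\alpha\le\e^2$. In the game $G_\e$, all Nash equilibria, Markov or not, have the same costs for both players.
\end{theorem}

\begin{proof}
In this proof constants may depend on $\alpha$ and $\e$, and $s=e^{-\alpha t}$. Let $\psi_k^*$ be the cost functions of a Markov equilibrium. The action $0$ is a best reply for player 2 and costs him nothing, so $\psi_2^*=1$. Lemmas \ref{apriori} and \ref{dyn}(i) leave a margin. Hence there is $\gamma>0$ such that Lemma \ref{local}(ii) applies whenever $|\psi_k-\psi_k^*(s)|\le\gamma s$ for $k=1,2$.

Let $\sigma$ be any Nash equilibrium, and put
\[
D(t)=\max_k\ \operatorname*{ess\,sup}_h\ \sup_{u\ge t\vee t(h)}\big|\Psi_k(u,h)-\psi_k^*(e^{-\alpha u},i(h))\big| .
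\]
By (\ref{back}), $D$ is Lipschitz. By Fubini's theorem, $|\psi_k^{t,h}-\psi_k^*(s)|\le D(t)$ for a.e. $(t,h)$. We show that $D(0)=0$.

\emph{Step 1: $D(t)=O(s^2)$.} For every pair of strategies, $\Psi_k=1+sC_k+O(s^2)$, where $C_k=E_{t,h}\int_t^\infty e^{-\alpha(u-t)}r_k\,du$. We have $Q\nu=0$, $L\nu=0$ and $R\nu=2c$. Therefore
\[
\Pi_{a,y}\nu=-\nu+2c\e^2\,a\cdot(y-P(y,0)).
\]
Dynkin's formula gives $(1+\alpha)C_1=\nu(i(h))+2c\e^2M$, where
\[
M=E_{t,h}\int_t^\infty e^{-\alpha(u-t)}\,a\cdot(y-P(y,0))\,du .
\]
By Lemma \ref{net}, $P(y,0)\le0$. Hence $M\ge0$ and $C_2\ge-cM/B$.

Player 1 can secure $M=0$ by playing $0$. So Lemma \ref{oneshot}(i) gives $M=O(s)$ under $\sigma$. Player 2 can secure $\Psi_2=1$ by playing $0$. Consequently, for a.e. $h$,
\[
\Psi_1(t,h)=1+\frac{s\,\nu(i(h))}{1+\alpha}+O(s^2),\qquad\Psi_2(t,h)=1+O(s^2).
\]
The same expansions hold for $\psi_k^*$, which proves the claim.

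\emph{Step 2: $D(T)=0$ for large $T$.} By Step 1, Lemma \ref{local}(ii) applies almost everywhere after a large time $T$, and there $F(y^*)=0$. By Lemma \ref{oneshot}(ii), $\Psi_k$ is unchanged if player $k$ switches to the action $0$ after $T$. For player 2 this gives $\Psi_2=1$. For player 1 the generator becomes $\Pi^0$, so $\Psi_1$ is the cost of the reference chain. Neither value depends on the equilibrium.

\emph{Step 3.} Let $t_0$ be the smallest zero of $D$, and suppose $t_0>0$. On some interval $[t_1,t_0]$ with $t_1<t_0$ we have $D\le\gamma s$. So Lemma \ref{local}(ii) applies almost everywhere after $t_1$. As in Step 2, $\Psi_2=1$ after $t_1$. Moreover
\[
-\frac d{dt}\Psi_1(t,h)=H_1\big(s,i(h),(0,y^*),\psi_1^{t,h}\big),\qquad y^*=y^*(s,i(h),\psi_1^{t,h}).
\]
The right side is Lipschitz in $\psi_1^{t,h}$, and $\psi_1^*$ solves the same equation. Thus $D(t)\le K\int_t^{t_0}D(u)\,du$ on $[t_1,t_0]$. Gronwall's inequality gives $D(t_1)=0$, a contradiction.
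\end{proof}

The rates (\ref{gen}) contain products of the two players' actions. With compact action sets these products can be avoided. We say that a game has \emph{additive structure} if each rate and each cost is a function of $u_1$ plus a function of $u_2$. This is assumption (A2) of \cite{GKP}.

\begin{theorem}\label{add}
Assume {\rm(B)}. For all sufficiently small $\e$, there is a game on $S\times S$ that satisfies {\rm(A)}, has additive structure and compact action sets, and has the following property. For $0<\alpha\le\e^2$ it has exactly one Nash equilibrium, up to null sets. This equilibrium is pure and Markov. There is a jointly continuous function $X_\alpha(s)\in\B$ for which {\rm(\ref{ode})} and {\rm(\ref{cost})} hold.
\end{theorem}

\begin{proof}
Let $U_1=U_2=\{(\tau,x):|\tau|\le1,\ |x|\le K_0\}$. At the state $(i_1,i_2)$, player $k$ pays $\nu(i_k)$. The two coordinates never jump together. With $l$ denoting the opponent, coordinate $k$ has the generator
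\[
\Pi^k\psi=\Pi^0\psi+\e(Q\psi)\hat F(u_l)+\e^2(R\psi)\big(|u_k|^2-2u_k\cdot z(\psi)\big).
\]
This game has additive structure and satisfies (A).

Suppose both players use the same pure action $u(s)$ at every state. Then each player's cost function is one and the same function $\psi$ of his own coordinate. The proof of Lemma \ref{apriori} applies to $\psi$, and (\ref{main-eq}) holds with $\Phi=\hat F(u(s))$. Hence the proof of Lemma \ref{dyn} applies too. As in Theorem \ref{univ}, Schauder's theorem yields a solution $\psi^*$ with $u(s)=z(\psi^*(s))$. This action is the local best reply of both players. So we have an equilibrium, and it satisfies (\ref{ode}) and (\ref{cost}).

For uniqueness we follow the proof of Theorem \ref{hist}, with the same convention on constants. Here $\Pi^k\nu=-\nu+2c\e^2|u_k|^2$, and player $k$ can play $0$. So Step 1 again gives $D(t)=O(s^2)$.

Let $\psi'$ and $\psi''$ be the restrictions of $\psi_k^{t,h}$ obtained by varying coordinate $k$ and coordinate $l$ respectively. Up to terms that do not involve $u_k$, the local cost of player $k$ is
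\[
\e^2(R\psi')\,|u_k-z(\psi')|^2+\e\,(Q\psi'')\,\hat F(u_k)(i_l).
\]
Suppose $D(t)/s$ is small. Then $Q\psi''=O(D)$, and $z(\psi')=u(s)+O(D/s)$ belongs to $U_k$. Since $\hat F$ is Lipschitz, comparison with the action $z(\psi')$ shows that every pure best reply satisfies
\begin{equation}\label{br}
u_k=u(s)+O(D(t)/s).
\end{equation}

For large $t$, (\ref{br}) puts the first coordinate of $u_k$ below $\tau_*$. Hence $\hat F(u_k)=0$ for both players, and each coordinate is controlled by its owner alone. The function $\psi^*$ solves the HJB equation of this one-player problem, so it is the optimal cost. Thus $D(T)=0$ for large $T$.

Just before the smallest zero $t_0$ of $D$, (\ref{back}) and (\ref{br}) give $D(t)\le K\int_t^{t_0}D(u)\,du$. So $D\equiv0$, and (\ref{br}) then determines the strategies. Continuity in $\alpha$ follows from compactness and uniqueness, as before.
\end{proof}

\section{Vanishing Discount Asymptotics}

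We now choose $f$ and $g$. The field first moves the solution to the unit circle and makes it rotate. It then stops the rotation by creating two wells. Which well captures the solution depends on the accumulated angle.

Let $d=2$, let $\B$ have radius $2$, and put $e=(1,0)$. For a function $\omega$ on the plane, set
\[
f_\omega(x)=(1-|x|^2)\,x+\omega(x)\,(-x_2,x_1).
\]
Define $f(s,\cdot)$ by the following table, with linear interpolation in $s$ between the listed values.
\[
\begin{array}{c|cccccc}
s&0&[0.1,\,0.2]&0.3&[0.4,\,0.5]&[0.6,\,0.7]&[0.8,\,1]\\ \hline
f(s,x)&-x&e-x&f_{-x_2}&f_1&f_{-x_1x_2}&f_1
\end{array}
\]
Let $g_1,g_2$ be continuous probability densities supported in $[0.4,0.5]$ and $[0.6,0.7]$ respectively. Put
\[
g(s,x)=4g_1(s)\min(1,2|x|)+g_2(s)\,x_1 .
\]
Assumption (B) holds.

\begin{lemma}\label{wind}
Let $\delta$ be sufficiently small. For small $\alpha>0$, let $X_\alpha:(0,1]\to\B$ be locally Lipschitz and satisfy {\rm(\ref{ode})}. Suppose that $X_\alpha(s)$ is jointly continuous. Put $I(\alpha)=\int_0^1g(s,X_\alpha(s))\,ds$. Then
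\[
\frac{11}4\le\liminf_{\alpha\to0}I(\alpha)\le\frac72,\qquad\limsup_{\alpha\to0}I(\alpha)\ge\frac92,
\]
and $|X_\alpha(1)|\ge\frac34$ for all small $\alpha$.
\end{lemma}

\begin{proof}
The field $f_{-x_2}$ vanishes at $e$, where its Jacobian is ${\rm diag}(-2,-1)$. So there is a disc around $e$, of radius less than $\frac14$, into which both $e-x$ and $f_{-x_2}$ point strictly. By (\ref{ode}),
\[
|X_\alpha(0.2)-e|\le3\cdot2^{-1/\alpha}+\delta .
\]
For small $\delta$ and $\alpha$, the solution therefore lies in this disc throughout $[0.2,0.3]$.

For $s\ge0.3$ the field has the form $f_\omega$, with $\omega$ depending on $s$. Such fields point strictly into the annulus $\frac34\le|x|\le\frac54$. So the solution stays in the annulus up to $s=1$. In particular
\begin{equation}\label{I}
I(\alpha)=4+\int_{0.6}^{0.7}g_2(s)\,X_{\alpha,1}(s)\,ds\ \ge\ \frac{11}4 .
\end{equation}

For $s\ge0.3$, let $\varphi_\alpha(s)$ be the continuous polar angle of $X_\alpha(s)$ with $|\varphi_\alpha(0.3)|<\pi/4$. It is continuous in $\alpha$, and $|\partial\varphi_\alpha-\omega|\le2\delta$. On the part of the ray $\varphi=-\pi/4$ that lies in the annulus, each of $-x_2$, $1$ and $-x_1x_2$ exceeds $\frac14$. So the solution cannot cross this ray clockwise while $0.3\le s\le0.6$. On $[0.4,0.5]$ we have $\partial\varphi_\alpha\ge\frac12$. Hence
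\[
\varphi_\alpha(0.6)\ge\frac{\ln(5/4)}{2\alpha}-3\pi .
\]
By the intermediate value theorem, there are $\alpha_m\to0$ with $\varphi_{\alpha_m}(0.6)=m\pi$ for all large integers $m$.

On $[0.6,0.7]$ we have $\omega=-\frac12|x|^2\sin2\varphi$, so the solution cannot leave the sector $|\varphi-m\pi|\le\pi/4$. In this sector of the annulus, $(-1)^mx_1>\frac12$. By (\ref{I}), $I(\alpha_m)\ge\frac92$ for even $m$, and $I(\alpha_m)\le\frac72$ for odd $m$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $\theta_1,\theta_2,\eta>0$. There are $\alpha_0>0$ and a nonempty open set $\mathcal G$ of finite positive two-player games with six states, satisfying
\[
|\pi_{ij}-\tfrac16|<\eta\quad(i\ne j),\qquad0<\theta_kr_k<\eta,
\]
such that every game in $\mathcal G$ has the following properties.
\begin{enumerate}
\item[(i)] For $0<\alpha\le\alpha_0$, Markov Nash equilibria exist, and all of them give player 1 the same cost $\mathcal J_\alpha(i)$.
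\item[(ii)]For every state $i$,
\[
\int_0^1\rho^{\max}(s)\,ds\ <\ \liminf_{\alpha\to0}\alpha\mathcal J_\alpha(i)\ <\ \limsup_{\alpha\to0}\alpha\mathcal J_\alpha(i),
\]
where $\rho^{\max}(s)$ refers to the risk parameters $(s\theta_1,s\theta_2)$.
\item[(iii)] Fix a state $i_0$. No limit point of the normalized value functions $e^{\theta_1(\mathcal J_\alpha(\cdot)-\mathcal J_\alpha(i_0))}$, as $\alpha\to0$, is the component $\psi_1$ of a solution of the ergodic coupled HJB equations for $(\theta_1,\theta_2)$.
\end{enumerate}
Moreover, for one game in $\mathcal G$ and every $\alpha\le\alpha_0$, all Nash equilibria, Markov or not, give player 1 the cost $\mathcal J_\alpha(i)$.
\end{theorem}

\begin{proof}
By scaling we may take $\theta_1=\theta_2=1$. Take $c=\min(1,\eta/4)$, and take $\delta<\frac1{20}$ as in Lemma \ref{wind}. Apply Theorem \ref{univ} with $\e$ small, and put $\alpha_0=\e^2$. Let $\mathcal G$ be obtained from $\mathcal G_\e$ by adding $2c$ to both running costs. This gives the stated bounds and affects none of the other assertions, so we argue in $\mathcal G_\e$. Part (i) is contained in Theorem \ref{univ}, and the last assertion is Theorem \ref{hist}.

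Put $A=\int_0^1\rho^0(s)\,ds$. By (\ref{cost}) and Lemma \ref{wind},
\begin{gather*}
A+\e\big(\tfrac{11}4-\delta\big)\le\liminf_{\alpha\to0}\alpha\mathcal J_\alpha(i)\le A+\e\big(\tfrac72+\delta\big),\\
\limsup_{\alpha\to0}\alpha\mathcal J_\alpha(i)\ge A+\e\big(\tfrac92-\delta\big).
\end{gather*}
Let $x\in\B$ be the point associated with a stationary ergodic equilibrium at level $s$. Since $|f_1(x)|\ge|x|$, (\ref{rest}) gives $|x|\le\delta$ whenever $s\in[0.4,0.5]\cup[0.8,1]$. Therefore $g(s,x)\le8\delta g_1(s)+2g_2(s)$ at every level. The function $\rho^{\max}$ is bounded and semialgebraic, hence integrable. By (\ref{rest}),
\[
\int_0^1\rho^{\max}(s)\,ds\le A+\e(2+9\delta).
\]
This proves (ii).

The map $\psi\mapsto X(\psi)$ is invariant under scaling and continuous on the admissible vectors. So every limit point in (iii) has $|X|\ge\frac34$. Every solution of the ergodic equations at level $1$ has $|X|\le\delta$. This proves (iii).
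\end{proof}

\begin{theorem}\label{mainadd}
Let $\theta_1,\theta_2,\eta>0$. There is a two-player game with $36$ states that satisfies {\rm(A)}, has compact action sets and additive structure, satisfies $0<\theta_kr_k<\eta$, and has the following property. For every small $\alpha$ it has exactly one Nash equilibrium, up to null sets, among all strategies. The normalized equilibrium cost $\alpha\mathcal J_{\alpha,1}(i)$ has no limit as $\alpha\to0$.
\end{theorem}

\begin{proof}
Scale and shift the costs as in the previous proof, and use Theorem \ref{add} in place of Theorem \ref{univ}. Estimate (\ref{cost}) and Lemma \ref{wind} give the same bounds on the lower and upper limits.
\end{proof}

\section{Conclusion}

Discounted equilibria of nonzero-sum risk sensitive games need not approach the stationary equilibria of the ergodic game, and their normalized costs need not converge. This does not contradict the existence of ergodic equilibria. It shows that stationary ergodic equilibria cannot in general be interpreted as limits of exact discounted equilibria. Since our state spaces are finite, the Lyapunov and small cost conditions of \cite{GKP} hold trivially, so they cannot supply such an interpretation.

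The results have several limits. The open set in Theorem \ref{main} concerns Markov equilibria, and uniqueness of the cost among all strategies is proved only for one game in it. The gaps are of order $\e$, and we do not estimate how often the two behaviours occur as $\alpha$ varies. By Proposition \ref{approx}, approximate equilibria of finite positive games always admit a convergent selection.

We do not know whether nonconvergence can occur with additive structure and finite action sets together. It would also be useful to find conditions that force the bounded solutions of the coupled HJB equations at a fixed level to approach rest points.

\end{document}
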